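# A sharp confusion limit for Poisson source populations in band-limited images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flux distributions are usually fitted to a catalog in which each source has its own photon count. In a crowded field the sources overlap, and rules of thumb are used to judge whether a longer exposure can deliver such a catalog. This paper finds the exact limit for an infinite homogeneous Poisson field of point sources in $\mathbb R^d$, seen through a known band-limited point spread function that satisfies mild regularity conditions. The flux density is assumed to have bounded variation, a positive lower cutoff and a moment that makes the image finite. This allows broken power laws. For a passband $\Omega$ the critical source density is $|\Omega|/(d+1)$, which is $4/3$ sources per beam solid angle for a circular aperture.

Below this density, a sparsest fitting catalog recovers all but a vanishing fraction of the sources with error $A^{-1/2+o(1)}$ as the exposure $A$ grows, and the noise-free image determines every source. Above it, the entire noise-free image carries only a finite amount of information about the sources in any bounded range of position and flux. No position or flux can then be estimated consistently. The critical density itself is not treated, and the estimator is not claimed to be computationally efficient.

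## 1. Introduction

The $\log N$–$\log S$ relationship records the number $N(>S)$ of sources per unit solid angle that are brighter than a flux $S$. It is normally estimated from a catalog. Wong et al. (2014) fit a broken power law to a catalog in which each source contributes an independent Poisson count, and related models now cover combinations of incomplete surveys [Autenrieth et al. (2026)]. Such models presuppose that the image can be split into sources. Wong et al. name confusion, the overlap of source images, as a complication outside their model, and it is one of their reasons for discarding the outer part of their field.

Confusion has been studied since Scheuer (1957) and Condon (1974). Astronomers regard it as a limit that a longer exposure does not remove. They locate it by simulation or by variance calculations, and the usual rule is one source per thirty beams [Hogg (2001)]. These calculations describe particular estimators. Joint fitting of overlapping sources can do better [Brewer, Foreman-Mackey and Hogg (2013), Jones, Kashyap and van Dyk (2015)], and Basu (2026) studies how much can be gained over the matched filter. A basic question remains: for which populations can *some* estimator, given enough exposure, measure the individual sources to arbitrary accuracy?

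The mathematical theory of super-resolution answers related questions. Stable recovery is known under separation or local sparsity conditions [Donoho (1992), Candès and Fernandez-Granda (2014), Moitra (2015), Kunis et al. (2016), Morgenshtern and Candès (2016)]. Chen and Moitra (2021) bound the critical separation for Airy patterns. An infinite Poisson field violates these conditions at every density, because it contains arbitrarily large and tight clusters.

For finitely many sources and exact data, counting parameters gives the right answer in many settings. On the circle, about two Fourier coefficients per source suffice [Vetterli, Marziliano and Blu (2002)]. In several variables, generic results of this kind belong to the theory of secant varieties [Alexander and Hirschowitz (1995), Draisma (2008), Laface, Massarenti and Rischter (2022), Casarotti and Mella (2023)]. A similar count governs generic linear measurements [Wu and Verdú (2010)]. An image with passband $\Omega$ has $|\Omega|$ degrees of freedom per unit volume [Landau (1967)], and a source has $d+1$ parameters. The natural candidate for the confusion limit is therefore

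$$
\rho_c=\frac{|\Omega|}{d+1}. \tag{1}
$$

The finite results do not establish (1) in either direction. Generic uniqueness gives no error bound that survives as the field grows. Conversely, an excess of parameters on average does not rule out exact recovery of the brightest sources, or of sources in sparse patches.

This paper proves that (1) is the confusion limit in every dimension, under Assumptions 1 and 2 below, and that the transition is all or nothing. Below $\rho_c$, most sources can be measured with the same error exponent as an isolated source. Above $\rho_c$, not one source can be measured consistently.

Section 2 sets out the model and Section 3 describes the catalog estimator. The theorems are stated in Section 4 and specialized to a circular aperture in Section 5. Section 6 discusses their limitations. All proofs are in the Appendix.

## 2. Background and problem specification

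In the model of Wong et al. (2014), the fluxes $S_i$ are independent draws from a $B$-piece Pareto distribution with slopes $\beta_1,\dots,\beta_B$ and lower cutoff $\tau_1>0$. The observed counts are

$$
Y_i\mid S_i\sim\operatorname{Poisson}(A_iS_i+b_i). \tag{2}
$$

Under (2), each flux is recovered at the rate $A_i^{-1/2}$ however many sources there are. To see when an image can support this, we model the image itself.

### 2.1. Hierarchical modeling of a crowded image

Let $\Pi=\{(X_i,S_i)\}$ be the positions and fluxes of the sources, and let $\mathcal Y$ be the set of photon positions. The model is

$$
\begin{aligned}
\Pi&\sim\text{Poisson process on }\mathbb R^d\times(0,\infty)\text{ with intensity }\rho f(s)\,dx\,ds,\\
W(x)&=\sum_iS_i\,\psi(x-X_i),\\
\mathcal Y\mid\Pi&\sim\text{Poisson process on }\mathbb R^d\text{ with intensity }A\{W(x)+b\}\,dx.
\end{aligned} \tag{3}
$$

Here $\rho>0$ is the source density, $f$ is the flux density, $\psi$ is the known point spread function, $A$ is the exposure and $b\ge0$ is a constant background. We call $W$ the noise-free image. Fourier transforms are $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$.

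**Assumption 1.** The function $\psi$ is an even continuous probability density with $\psi(x)\le C(1+|x|)^{-\gamma}$ for some $\gamma>d$. There is a bounded open set $\Omega=-\Omega$, with boundary of measure zero, such that $\hat\psi$ is infinitely differentiable and nonzero on $\Omega$ and vanishes outside $\overline\Omega$.

**Assumption 2.** The density $f$ has bounded variation, vanishes below some $\tau>0$, and satisfies $\int s^{d/\gamma}f(s)\,ds<\infty$.

We remove the origin from $\Omega$, which affects neither Assumption 1 nor $\rho_c$. A broken power law satisfies Assumption 2 whenever $\beta_B>d/\gamma$.

The moment condition gives $\iint\min\{1,s(1+|x|)^{-\gamma}\}f(s)\,dx\,ds<\infty$. Hence, almost surely,

$$
\Xi=\sum_iS_i(1+|X_i|)^{-\gamma}<\infty,\qquad W(x)\le C\,\Xi\,(1+|x|)^{\gamma}, \tag{4}
$$

and $W$ is continuous.

## 3. Catalog estimation when $\rho<\rho_c$

The estimator works in a cube whose side grows slowly with the exposure. Larger fields can be tiled by such cubes. For an integer $\ell$, put

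$$
V=\ell^d,\qquad \kappa=\frac1{16d},\qquad w=\ell^{1-\kappa},\qquad
\sigma=e^{-\ell^{3/4}},\qquad t=e^{-\ell^{7/8}}. \tag{5}
$$

Let $Q=[-\ell/2,\ell/2)^d$, and let $Q^\circ$ consist of the points of $Q$ at distance at least $w$ from its boundary. Distances between points of $Q$ are measured on the torus $\mathbb R^d/\ell\mathbb Z^d$.

A *band* is a finite union $U=-U$ of closed axis-parallel cubes. Write $U_r=U+[-r,r]^d$. Let $\mathcal T(U)$ be the space of real trigonometric polynomials with frequencies in $U\cap\ell^{-1}\mathbb Z^d$, with norm $\|p\|^2=V^{-1}\int_Qp^2$.

Since $\rho<\rho_c$, we can fix a band $U$ and $\delta>0$ with $|U|>(d+1)\rho$ and $U_{2\delta}\subset\Omega$. This requires only an upper bound on $\rho$ that is less than $\rho_c$. Fix also a real even function $\omega\in C_c^\infty(\Omega)$ equal to one on $U_{2\delta}$.

To localize the image, let $\chi$ be the indicator of the centered cube of side $\ell-w$, convolved $\lfloor\delta w/3\rfloor$ times with the uniform density on $[-1/\delta,1/\delta]^d$. Then $0\le\chi\le1$, the support of $\chi$ lies in $Q$, and $\chi=1$ on $Q^\circ$.

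A finite list $\{(x_j,s_j)\}\subset Q\times[0,1/\sigma]$ is *admissible* if its positions are at mutual distance at least $\sigma$ and each of the $V$ unit cubes tiling $Q$ contains at most $\log\ell$ of them. Poisson sources meet these constraints with probability tending to one.

> **Algorithm 1. Sparsest fitting catalog**
>
> (1) Set $\ell=\lfloor(\tfrac12\log A)^{8/7}\rfloor$, so that $A^{-1/2}\le t\le eA^{-1/2}$.
>
> (2) For $p\in\mathcal T(U_\delta)$, define $\Phi_p$ by $\hat\Phi_p=\omega\,\widehat{\chi p}/\hat\psi$, and compute $M(p)=A^{-1}\sum_{y\in\mathcal Y}\Phi_p(y)$.
>
> (3) Say that a list *fits* if $|M(p)-\sum_js_jp(x_j)|\le(t/\sigma)\|p\|$ for all $p\in\mathcal T(U_\delta)$.
>
> (4) Return an admissible fitting list with the fewest entries, or the empty list if none fits.

The algorithm uses neither $f$ nor $b$. The result below holds simultaneously for all minimizers in step (4).

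## 4. Theoretical properties

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\rho<\rho_c$.*

*(i) With probability tending to one as $A\to\infty$, the entries returned by Algorithm 1 can be paired one-to-one with sources in $Q$ so that at most $V\ell^{-\kappa/2}$ entries and sources are left unpaired, and the positions and fluxes in every pair differ by at most*

$$
A^{-1/2}\exp\{C(\log A)^{6/7}\}.
$$

*(ii) The process $\Pi$ is almost surely equal to a measurable function of $W$.*

The cube contains about $\rho V$ sources, so the unpaired fraction tends to zero. In particular, the number counts per unit volume of the estimated catalog converge uniformly, in probability, to $N(>S)$.

The exponent $1/2$ is optimal even when all other sources are known. Increasing one flux from $s$ to $s+h$ changes the law of $\mathcal Y$ by a Kullback–Leibler divergence of at most $Ah^2/s$. Flux differences of order $o(A^{-1/2})$ are therefore undetectable.

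For the converse, let $I(\cdot\,;\cdot)$ denote mutual information. A *statistic* is any possibly randomized function of $W$. This includes every function of the photon image at every exposure.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\rho>\rho_c$. Then, for every bounded Borel set $D\subset\mathbb R^d\times(0,\infty)$,*

$$
I(\Pi\cap D;\,W)<\infty. \tag{6}
$$

*Moreover, the following hold.*

*(i) The conditional law of $\Pi\cap D$ given $W$ is almost surely absolutely continuous with respect to its unconditional law.*

*(ii) There is a constant $C_D$ such that, for any $k$ real statistics and any $0<\eta\le1/(2k)$, the probability that one of them lies within $\eta$ of the flux or of a coordinate of some source in $D$ is at most $C_D/\log\{1/(k\eta)\}$.*

*(iii) Fix $C_0$. Consider any catalog that is a statistic, covers a union of $V$ unit lattice cubes, and has at most $C_0V$ expected entries. The expected number of sources in this region lying within distance $\eta$ of an entry is at most $\epsilon(\eta)V$. Here $\epsilon(\eta)\to0$ as $\eta\to0$, and $\epsilon$ does not depend on the catalog, the region or the exposure.*

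Letting $\eta\to0$ in (ii) shows that, almost surely, no countable list of numbers computed from $W$ contains the exact flux of even one source. The set $D$ may contain arbitrarily bright fluxes, so bright sources are no exception.

The lower cutoff is not needed for this conclusion.

**Corollary 1.** *Suppose that Assumption 1 holds. Replace $\rho f(s)$ in (3) by an intensity $n(s)$ with $\int_0^1n(s)\,ds=\infty$ and $\int_0^1s\,n(s)\,ds<\infty$. Suppose that, for all small $\tau>0$, the restriction of $n$ to $[\tau,\infty)$ is a multiple of a density satisfying Assumption 2. Then (6), (i) and (ii) hold for every bounded $D$ whose fluxes are bounded away from zero.*

## 5. Application: a circular aperture

For an aperture of diameter $D_0$ at wavelength $\lambda_0$, the point spread function is the Airy pattern. It has $d=2$, $\gamma=3$ and

$$
\hat\psi(\xi)=\frac2\pi\Big(\arccos v-v\sqrt{1-v^2}\Big),\qquad v=\lambda_0|\xi|/D_0\le1.
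$$

Assumption 1 holds with $\Omega$ the punctured open disc of radius $D_0/\lambda_0$. The beam solid angle is $1/\psi(0)=4\lambda_0^2/(\pi D_0^2)$, so

$$
\rho_c=\frac{\pi D_0^2}{3\lambda_0^2}=\frac43\ \text{sources per beam solid angle}.
$$

Consider a broken power law with $\beta_B>2/3$ and with $N(>S)=\alpha S^{-\beta_1}$ on its faintest piece. Then $\rho=\alpha\tau_1^{-\beta_1}$. Theorem 1 applies if $\tau_1>(\alpha/\rho_c)^{1/\beta_1}$, and Theorem 2 applies if the inequality is reversed. Given the total density, the slopes and breakpoints have no effect on which case occurs. If the faintest piece continues to zero flux with $0<\beta_1<1$, Corollary 1 applies to every aperture.

The beam in Hogg (2001) is half the solid angle of a Gaussian beam, so the customary rule corresponds to $1/15$ in these units. That rule and $\rho_c$ answer different questions. The rule counts the sources above a catalog threshold, with fainter ones present, and concerns a fixed accuracy. The density $\rho_c$ counts all sources and marks the onset of an error that no estimator and no exposure can remove.

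## 6. Concluding remarks

For Poisson populations and band-limited optics, confusion is a sharp transition at the density (1). Below it, the image supports the error exponent of the count model (2). Above it, the consistent flux recovery implied by (2) is impossible. Theorem 2 concerns individual sources and does not preclude estimating the flux distribution from image fluctuations, as in Scheuer (1957).

The case $\rho=\rho_c$ remains open, as do clustered and extended sources. Theorem 1 is asymptotic, its unpaired fraction decreases slowly, and Algorithm 1 involves a nonconvex search. Finally, an exact band limit is appropriate for diffraction-limited instruments. No numerical claim is made for X-ray telescopes such as *Chandra*.

## Appendix: technical details

Both theorems rest on a rank estimate, Lemma 3. The proofs adapt several existing ideas:

- Isolating a monomial by a Voronoi partition follows the tropical method of Draisma (2008).
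- Using an integer determinant to limit the number of small singular values goes back to Lück (1994).
- Lemma 4 is the interpolation construction of Candès and Fernandez-Granda (2014).
- Lemma 6 is a quantitative form of the tangent space argument for generic uniqueness, which rests on Terracini's lemma [see Chiantini and Ciliberto (2002)].

Throughout, $\ell$ is large and the notation (5) is in force. The positive constants $C,c$ do not depend on $\ell$ and may change between occurrences. For fixed $C,c$ we have $\ell^C\ll1/\sigma$, $\sigma^{-C}\ll t^{-c}$ and $t^{-C}\ll e^{cw}$.

For any band $U$, the space $\mathcal T(U)$ has dimension $|U|V+O(V/\ell)$. Each $p\in\mathcal T(U)$ and its first two derivatives are bounded by $C\sqrt V\|p\|$.

The uniform density used to define $\chi$ has Fourier transform bounded by $\delta/(2\pi|\xi|_\infty)$. Leibniz' rule therefore gives, for each fixed multi-index $\alpha$,

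$$
|\partial^\alpha\hat\chi(\xi)|\le e^{-cw}(1+|\xi|)^{-d-2}\qquad\text{when }|\xi|_\infty\ge\delta. \tag{7}
$$

Also $|\nabla\chi|\le C$.

For a linear map $H$ between Euclidean spaces, let $\operatorname{rank}_\sigma H$ be the number of singular values that are at least $\sigma$. This is the largest dimension of a subspace on which $|Hp|\ge\sigma|p|$. It is invariant under transposition, does not increase on passing to a submatrix, and falls by at most one when a row is deleted. For a finite set $X\subset Q$, put

$$
H_Xp=(p(x),\nabla p(x))_{x\in X}.
$$

### A.1. The rank of a Poisson configuration

**Lemma 1.** *There are a Euclidean norm on $\mathbb R^d$ and a partition of $\mathbb Z^d$ into translates of one set of $d+1$ affinely independent points with the following property. Each tile has a center, and each lattice point is strictly closer to the center of its own tile than to any other center.*

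*Proof.* For $y=(y_0,\dots,y_d)$ let $\pi(y)=(y_1-y_0,\dots,y_d-y_0)$. Define the norm of $\pi(y)$ as the distance from $y$ to the line spanned by $(1,\dots,1)$. Let $\Gamma$ be the set of integer vectors with coordinate sum zero. For $0\le r\le d$, let $v_r$ have its first $r$ coordinates equal to one and the others zero. Fix $a$ with $a_0>\dots>a_d>a_0-1$.

Every point of $\mathbb Z^d$ is $\pi(v_r+g)$ for exactly one pair $(r,g)$ with $g\in\Gamma$. Take the tiles $\{\pi(v_r+g):0\le r\le d\}$, which are affinely independent, with centers $\pi(a+g)$.

It suffices to show that $v_r$ is the only minimizer of $|y-a|$ among integer vectors with sum $r$. At a minimizer, moving one unit from coordinate $i$ to coordinate $j$ cannot reduce the distance, so $y_i-y_j\le1+a_i-a_j$. For $i>j$ this gives $y_i\le y_j$, and for $i<j$ it gives $y_i-y_j\le1$. Hence $y=v_r$. ∎

**Lemma 2.** *Let $\Delta$ be a nonzero polynomial in $n$ variables with integer coefficients and degree at most $q$ in each variable. If the variables are independent and uniform on the unit circle, then*

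$$
\mathbb E|\Delta|^{-\lambda/q}\le e^{C\lambda^2n}\qquad(0<\lambda\le1/2),
$$

*with an absolute constant $C$.*

*Proof.* For $k\ge1$, the $k$th Taylor coefficient of $(1-z)^{-\lambda/2}$ is at most $C\lambda k^{-3/4}$. Parseval's identity gives $\mathbb E|z-\zeta|^{-\lambda}\le1+C\lambda^2$ for $|\zeta|\le1$. The same bound holds for $|\zeta|>1$, because $|z-\zeta|\ge|1-z/\zeta|$.

Factor $\Delta$ in its first variable, with the others fixed. By Hölder's inequality, integrating over that variable gives at most $(1+C\lambda^2)|\Delta_1|^{-\lambda/q}$, where $\Delta_1$ is the leading coefficient. Repeat with $\Delta_1$. The last coefficient is a nonzero integer. ∎

**Lemma 3.** *Let $U$ be any band, and let $X$ be a Poisson process on $Q$ with any fixed intensity $\rho>0$. With probability at least $1-Ce^{-c\ell^{1/4}}$, the map $H_X$ on $\mathcal T(U)$ satisfies*

$$
\operatorname{rank}_\sigma H_X\ge\min\{(d+1)\rho,|U|\}\,V-CV\ell^{-1/8}.
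$$

*Proof.* The set $\ell U$ contains $|U|V/(d+1)+O(V/\ell)$ complete tiles from Lemma 1. Condition on $|X|$, which is at least $\rho V-V\ell^{-1/8}$ with the required probability. Let $m$ be the smaller of $|X|$ and the number of complete tiles. Select $m$ tiles and $m$ of the independent uniform points.

After complexification, the column of $H_X$ with frequency $k/\ell$ has the block $z_j^k(1,2\pi ik/\ell)$ at the $j$th point. Here $z_j$ is uniform on the product of $d$ unit circles. The selected points and tiles define a square submatrix with determinant $(2\pi i/\ell)^{dm}\Delta$, where Laplace expansion gives

$$
\Delta=\sum_{(K_1,\dots,K_m)}\pm\prod_{j=1}^m\det\big[(1,k)\big]_{k\in K_j}\;z_j^{\sum_{k\in K_j}k}.
$$

The sum is over ordered partitions of the selected lattice points into sets of size $d+1$.

Let $a_j$ be the center of the $j$th tile. In the norm of Lemma 1, the cost $\sum_j\sum_{k\in K_j}\|k-a_j\|^2$ depends on a partition only through the sums $\sum_{k\in K_j}k$, that is, through its monomial. The partition into tiles is the unique minimizer of this cost. Its monomial therefore occurs once, and its coefficient is nonzero.

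Up to a monomial factor, $\Delta$ is thus a nonzero integer polynomial in $dm\le CV$ variables, of degree at most $C\ell$ in each. Lemma 2 and Markov's inequality, with $\lambda$ a small multiple of $\ell^{-3/8}$, give

$$
\mathbb P\big(|\Delta|<e^{-V\ell^{5/8}}\big)\le e^{-cV\ell^{-3/4}}\le e^{-c\ell^{1/4}}.
$$

All singular values of the submatrix are at most $CV$. If $r$ of them are below $\sigma$, then $|\Delta|\le\ell^{CV}\sigma^r$. Outside the exceptional event this forces $r\le2V\ell^{-1/8}$. ∎

### A.2. Interpolation at separated points

**Lemma 4.** *For each $\delta>0$ there is $R$ with the following property. If $y_1,\dots,y_k\in Q$ are at mutual distance at least $R$, there are $L_1,\dots,L_k\in\mathcal T([-\delta,\delta]^d)$ with*

$$
L_j(y_i)=\mathbf 1\{i=j\},\qquad\nabla L_j(y_i)=0,
$$

*such that $g=1-\sum_jL_j$ satisfies*

$$
g(x)\ge c\min\{1,\operatorname{dist}(x,\{y_j\})^2\}.
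$$

*The functions $L_j$, $g$ and their gradients are bounded by $C$.*

*Proof.* Take an even Schwartz function $K$ with $K(0)=1$ and with $\hat K\ge0$ supported in $[-\delta,\delta]^d$. Then $\nabla^2K(0)$ is negative definite and $1-K(x)\ge c\min(1,|x|^2)$. By Poisson summation, the functions

$$
\sum_j\sum_{z\in\ell\mathbb Z^d}(a_j+b_j\cdot\nabla)K(x-y_j-z)
$$

belong to $\mathcal T([-\delta,\delta]^d)$. On the Voronoi cell of one node $y_j+z$, the terms from all other nodes have total $C^2$ norm $O(1/R)$ times the largest coefficient.

The map from coefficients to values and gradients at the nodes is therefore block diagonal, with blocks $\operatorname{diag}(1,\nabla^2K(0))$, up to an error $O(1/R)$ in the operator norm induced by the maximum norm. For large $R$ its inverse is bounded. This gives the $L_j$.

The sum $\sum_jL_j$ has coefficients $(a_j,b_j)=(1,0)+O(1/R)$. On the Voronoi cell of $y_i$, it differs from $K(x-y_i)$ by a function of $C^2$ norm $O(1/R)$ whose value and gradient vanish at $y_i$. The cell is convex, so this difference is at most $(C/R)\min(1,|x-y_i|^2)$. The bound on $g$ follows for large $R$. ∎

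Points at mutual distance at least $R$ will be called *separated*. If a subset of an admissible list contains no more than $k$ separated positions, then it has at most $Ck\log\ell$ entries. This follows by covering it with balls of radius $R$ about a maximal separated subset.

### A.3. Proof of Theorem 1

Let $U$ and $\delta$ be as in Section 3. The *true list* is $\{(X_i,S_i\chi(X_i)):X_i\in Q\}$.

**Lemma 5.** *With probability tending to one, the true list is admissible and fits.*

*Proof.* The three ways of violating admissibility have probabilities at most $CV\sigma^{d/\gamma}$, $CV\sigma^d$ and $V(e\rho/\log\ell)^{\log\ell}$. All tend to zero.

The function $\Phi_p$ is real and Schwartz, and each fixed Schwartz seminorm is at most $\ell^C\|p\|$. Its integral is zero because $0\notin\Omega$. Using (4),

$$
\mathbb E\{M(p)\mid\Pi\}=\sum_iS_i(\Phi_p*\psi)(X_i),\qquad
\operatorname{Var}\{M(p)\mid\Pi\}\le A^{-1}\ell^C(\Xi+b)\|p\|^2.
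$$

The Fourier transform of $\chi p-\Phi_p*\psi$ is $(1-\omega)\widehat{\chi p}$. The support of $1-\omega$ is at maximum-norm distance at least $\delta$ from $U_\delta$. Thus (7), for $|\alpha|\le\lceil\gamma\rceil$, gives

$$
|\chi p-\Phi_p*\psi|(x)\le e^{-cw}(1+|x|)^{-\gamma}\|p\|.
$$

Sum the squared errors over an orthonormal basis of $\mathcal T(U_\delta)$. The functional $p\mapsto M(p)-\sum_iS_i\chi(X_i)p(X_i)$ has conditional mean squared norm at most $\ell^Ct^2(1+b+\Xi)^2$. This is almost surely $o(t^2/\sigma^2)$, and Markov's inequality completes the proof. ∎

Let $n$ and $m$ be the numbers of sources in $Q$ and $Q^\circ$. Call the latter sources *interior*, and put $N=(d+1)m$. Write $H$ for $H_X$ with $X$ the set of interior positions. Let $\nu=\lceil C_1V\ell^{-\kappa}\rceil$ with $C_1$ large. By Poisson concentration and Lemma 3, with the rows of the other sources deleted, the following hold with probability tending to one:

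$$
\nu\le N\le CV,\qquad(d+1)(n-m)\le\nu,\qquad
\operatorname{rank}_\sigma\big(H|_{\mathcal T(U)}\big)\ge N-\nu. \tag{8}
$$

Let $\theta\in\mathbb R^N$ list the interior sources in random order. Consider any admissible fitting list with $n'\le n$ entries. Append to it the noninterior entries of the true list, with the signs of their fluxes reversed, and call the resulting vector $\theta'\in\mathbb R^{N'}$. Then $N'\le N+2\nu$. Define a linear functional on $\mathcal T(U_\delta)$ by

$$
G(\theta,\theta')(p)=\sum_is_ip(x_i)-\sum_js_j'p(x_j').
$$

Since both lists fit, $\|G(\theta,\theta')\|\le2t/\sigma$.

Put $\eta=t^{1/16}$. For fixed $N,N',k$, let $\mathcal S(N,N',k)$ be the deterministic set of pairs $(\theta,\theta')$, with positions in $Q$ and fluxes in $[-1/\sigma,1/\sigma]$, such that:

- $\|G(\theta,\theta')\|\le2t/\sigma$;
- the fluxes of $\theta$ are at least $\tau$, and its positions satisfy the rank bound in (8);
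- $\theta'$ has $k$ separated positions at distance at least $\eta$ from all positions of $\theta$.

**Lemma 6.** *For $\nu\le N\le CV$ and $N'\le N+2\nu$, the set $\mathcal S(N,N',k)$ can be covered by at most $t^{-N'-2\nu+k/4}$ cubes of side $t$.*

*Proof.* We first show that, at every point of $\mathcal S=\mathcal S(N,N',k)$, the derivative $G'$ satisfies

$$
\operatorname{rank}_{\sigma^2}G'\ge N-\nu,\qquad
\operatorname{rank}_{\sigma^2\eta^4}G'\ge N-\nu+k. \tag{9}
$$

The vector $G'^{\mathsf T}q$ has components $q(x_i)$, $s_i\nabla q(x_i)$, $-q(x_j')$ and $-s_j'\nabla q(x_j')$. Let $\mathcal P\subset\mathcal T(U)$ be a subspace of dimension $N-\nu$ on which $|Hp|\ge\sigma\|p\|$. Since $s_i\ge\tau$, this subspace gives the first bound.

For the second, apply Lemma 4 to the $k$ separated positions, and consider

$$
q=gp+\sum_ja_jL_j\in\mathcal T(U_\delta),\qquad p\in\mathcal P,\ a\in\mathbb R^k.
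$$

Put $u=|G'^{\mathsf T}q|$. The values of $q$ at the separated positions are the $a_j$, so $|a|\le u$. It follows that $|H(gp)|\le\ell^Cu$. Since $g(x_i)\ge c\eta^2$ and $|\nabla g|\le C$, the product rule gives $|Hp|\le\ell^C\eta^{-4}u$. Hence

$$
\|p\|\le\ell^C\sigma^{-1}\eta^{-4}u,\qquad\|q\|\le\sigma^{-2}\eta^{-4}u.
$$

These bounds also show that $(p,a)\mapsto q$ is injective. This proves (9).

Next we refine a cover from scale $r$ to scale $r^2$, where $\sqrt t\le r<1$. Let $P=N+N'\le CV$. If $z_0,z\in\mathcal S$ lie in one cube of side $r$, Taylor's formula gives

$$
\|G'(z_0)(z-z_0)\|\le4t/\sigma+\sigma^{-2}Pr^2\le\sigma^{-3}r^2.
$$

Let $\lambda_1,\dots,\lambda_P$ be the singular values of $G'(z_0)$, including zeros. In the corresponding orthonormal basis, the $i$th coordinate of $z-z_0$ has absolute value at most $\min(\sqrt P\,r,\sigma^{-3}r^2/\lambda_i)$. Enlarge this box by $\sqrt P\,r^2$ in each direction and compare volumes. The number of grid cubes of side $r^2$ that meet the original box is at most

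$$
\prod_{i=1}^P2\Big\{\min\Big(\frac{\sqrt P}r,\frac{\sigma^{-3}}{\lambda_i}\Big)+\sqrt P\Big\}.
$$

The first bound in (9) makes this at most $\sigma^{-6P}r^{-N'-\nu}$. Using both bounds gives an additional factor $(r/\eta^4)^k$, which equals $t^{k/4}$ when $r=\sqrt t$.

Use the scales $r_j=t^{2^{-j}}$ for $j=j_0,\dots,0$, where $j_0=\lceil\log_2\log(1/t)\rceil\le C\log\ell$. As $r_{j_0}\ge1/e$, the initial cover needs at most $\sigma^{-2P}$ cubes. Also $\prod_{j=1}^{j_0}r_j^{-1}\le1/t$. Taking the additional factor at the last step only, the final cover has at most

$$
\sigma^{-CV\log\ell}\,t^{-N'-\nu+k/4}
$$

cubes. The first factor is $t^{-CV\ell^{-1/8}\log\ell}\le t^{-\nu}$. ∎

Lemma 6 will give a pairing of accuracy $t^{1/16}$. The next lemma squares the error, at the cost of a few pairs.

**Lemma 7.** *Suppose that (8) holds and that the true list and another list are both admissible and fit. Suppose that entries of the other list are paired with interior sources, with position errors at most $\eta_0\in[\sqrt t,t^{1/16}]$. Suppose also that at most $\nu_0$ members of the two lists are unpaired, where $\nu_0\ge\nu$. After dissolving at most $C\nu_0\log\ell$ pairs, all remaining position and flux errors are at most $\sigma^{-6}\eta_0^2$.*

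*Proof.* For a source $(x_i,s_i)$ paired with $(x_i',s_i')$, put

$$
v_i=(v_i^0,v_i^1)=\big(s_i-s_i',\ s_i'(x_i-x_i')\big).
$$

Put $v_i=0$ for unpaired interior sources. If $q\in\mathcal T(U_\delta)$ vanishes at all unpaired positions, Taylor's formula and the two fitting conditions give

$$
|\langle v,Hq\rangle|\le\sigma^{-3}\eta_0^2\|q\|. \tag{10}
$$

Suppose that $k>\nu_0+\nu$ separated sources have $|v_j|>\sigma^{-5}\eta_0^2$. Apply Lemma 4 to them, and let $h=\sum_ja_jL_j$. Define $v^h\in\mathbb R^N$, linearly in $a$, by

$$
v_i^h=\big(h(x_i)v_i^0+\nabla h(x_i)\cdot v_i^1,\ h(x_i)v_i^1\big).
$$

Then $\langle v^h,Hp\rangle=\langle v,H(hp)\rangle$.

By (8), the transpose of $H|_{\mathcal T(U)}$ is bounded below by $\sigma$ on a subspace of $\mathbb R^N$ of codimension at most $\nu$. Since $k>\nu_0+\nu$, there is $a\ne0$ such that $v^h$ lies in this subspace and $h$ vanishes at all unpaired positions. Apply (10) to $q=hp$, using $\|hp\|\le\sigma^{-1}|a|\|p\|$. This gives $|v^h|\le\sigma^{-5}\eta_0^2|a|$.

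However, $v_j^h=a_jv_j$ at the separated sources, so $|v^h|>\sigma^{-5}\eta_0^2|a|$. This is a contradiction. Thus at most $C\nu_0\log\ell$ pairs have $|v_i|>\sigma^{-5}\eta_0^2$. In the other pairs $s_i'\ge\tau/2$, and the stated bounds follow. ∎

*Proof of Theorem 1(i).* Given $m$, the vector $\theta$ has a density bounded by $(\|f\|_\infty/|Q^\circ|)^m\le1$. Project the cover in Lemma 6 onto its first $N$ coordinates. The probability that $\theta$ lies in this projection is at most $t^{N-N'-2\nu+k/4}$.

There are $O(V^2)$ choices of $(N',k)$. By a union bound, with probability tending to one, every admissible fitting list with $n'\le n$ satisfies

$$
N-N'+k/4<3\nu
$$

whenever it has $k$ separated positions at distance at least $\eta$ from the interior sources. By Lemma 5, this applies to the output of Algorithm 1.

Since $N'\le N+2\nu$, we obtain $k<20\nu$. All but $C\nu\log\ell$ entries are therefore within $\eta$ of an interior source. These matches are one-to-one because $2\eta<\sigma$. Taking $k=0$ and using (8) gives $n'\ge m-4\nu$. Hence at most $C\nu\log\ell$ sources are unpaired as well.

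Apply Lemma 7 four times, starting from $\eta_0=t^{1/16}$. The successive error bounds are

$$
\sigma^{-6}t^{1/8},\qquad\sigma^{-18}t^{1/4},\qquad\sigma^{-42}t^{1/2},\qquad\sigma^{-90}t.
$$

At most $C\nu\log^5\ell\le V\ell^{-\kappa/2}$ entries and sources remain unpaired. Finally, $\chi=1$ at interior sources, and $\sigma^{-90}t\le A^{-1/2}\exp\{C(\log A)^{6/7}\}$. ∎

*Proof of Theorem 1(ii).* Given $W$, draw $\Pi$, a second copy $\Pi'$ and $\mathcal Y$ independently from their conditional laws. Both $(\Pi,\mathcal Y)$ and $(\Pi',\mathcal Y)$ follow (3). The pair $(\Pi,\Pi')$ is stationary, because the map $\Pi\mapsto W$ commutes with translations.

Fix $\epsilon>0$. Count the sources of $\Pi$ in $Q$ that have no source of $\Pi'$ within $\epsilon$ in position and flux. Part (i) applies to both processes with the same catalog, so this count is at most $2V\ell^{-\kappa/2}$ with probability tending to one. It is always at most $n$, and $\mathbb En^2=O(V^2)$. Its expectation is therefore $o(V)$.

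By stationarity this expectation is a constant multiple of $V$, so it is zero. Both processes are locally finite. Letting $\epsilon\to0$ and using symmetry gives $\Pi=\Pi'$ almost surely. The conditional law of $\Pi$ given $W$ is thus a point mass. ∎

### A.4. Proof of Theorem 2

For a band $U$, let $\mathcal B(U)$ be the space of real $L^2(\mathbb R^d)$ functions whose Fourier transforms vanish outside $U$. The first step turns the rank estimate into a statement about every function in this space. The reason this is possible is that one exceptional function would produce many small singular values.

**Lemma 8.** *Let $X$ be a Poisson process on $\mathbb R^d$ of intensity $\rho_1$, where $(d+1)\rho_1>|U|$. With probability at least $1-Ce^{-c\ell^{1/4}}$, every $h\in\mathcal B(U)$ with*

$$
\|h\|_2\le1,\qquad|h(x)|+|\nabla h(x)|\le e^{-w}\quad\text{for all }x\in X\cap Q
$$

*satisfies $|h(0)|\le t$.*

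*Proof.* Choose $\delta$ with $|U_{2\delta}|<(d+1)\rho_1$, and use it to define $\chi$ and $R$. Work on the event of Lemma 3 for the band $U_{2\delta}$. Put $r=w/\log^2\ell$, and suppose that $|h(0)|>t$. In particular $|h(0)|>e^{-r}$.

Every directional derivative of $h$ of order $m$ is bounded by $C^{m+1}$. For $|y|\le r$, take a line through $0$ and $y$, and choose on it $m$ nodes with spacing $1/m$ within distance one of $y$. Lagrange interpolation gives

$$
|h(0)|\le m\{m(r+1)\}^{m-1}\max_{\text{nodes}}|h|+\frac{C^{m+1}(r+1)^m}{m!}.
$$

For $m=\lceil C_2r\rceil$ with $C_2$ large, the last term is at most $e^{-r}/2$. Some point within distance one of $y$ therefore has $|h|\ge e^{-Cr\log r}\ge e^{-Cw/\log\ell}$. Letting $y$ run over a lattice of spacing $R+2$ gives $k\ge cr^d$ separated points $y_j\in Q^\circ$ with this property.

Apply Lemma 4 to these points. For $a\in\mathbb R^k$, extend $\chi h\sum_ja_jL_j$ periodically from $Q$, and let $p_a$ be its orthogonal projection onto $\mathcal T(U_{2\delta})$. The Fourier transform of $h\sum_ja_jL_j$ is supported in $U_\delta$ and has $L^1$ norm at most $\ell^C|a|$. By (7), the projection changes values and gradients by at most $e^{-cw}|a|$.

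Evaluating at the points of $X\cap Q$, and then at the $y_j$, we obtain

$$
|H_{X\cap Q}\,p_a|\le e^{-cw}|a|,\qquad\|p_a\|\ge\ell^{-C}e^{-Cw/\log\ell}|a|.
$$

Thus $|H_{X\cap Q}\,p|<\sigma\|p\|$ for all nonzero $p$ in a $k$-dimensional subspace of $\mathcal T(U_{2\delta})$. Lemma 3 then gives $k\le CV\ell^{-1/8}$. This contradicts $k\ge cV\ell^{-1/16}/\log^{2d}\ell$. ∎

We now reduce the image to a sequence of coefficients. Choose $s_*$ so large that $D\subset\mathbb R^d\times(0,s_*]$ and $\rho_*=\rho\int_0^{s_*}f>\rho_c$. Let $\Pi_*$ consist of the sources with flux at most $s_*$. Since $|\overline\Omega|=|\Omega|$, we can choose $\rho_1<\rho_*$ and a band $U\supset\overline\Omega$ with $|U|<(d+1)\rho_1$, where $U$ is a union of cubes of a grid $a\mathbb Z^d$.

For each pair $\pm K$ of these cubes and each $z\in a^{-1}\mathbb Z^d$, take the real and imaginary parts of

$$
\sqrt2\,a^{-d/2}\int_Ke^{2\pi i\xi\cdot(x-z)}d\xi.
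$$

They form an orthonormal basis $(\varphi_j)$ of $\mathcal B(U)$. Write $z_j$ for the lattice point attached to $\varphi_j$. The explicit formula and Bessel's inequality give

$$
\int_{|x-z_j|>r}\varphi_j^2\le\frac Cr,\qquad
\sum_j|\partial^\alpha\varphi_j(x)|^2\le C\quad(|\alpha|\le2). \tag{11}
$$

Let $F_j$ be the compensated Poisson integral of $s\varphi_j(x)$ with respect to $\Pi_*$. Its variance is $v_*=\rho\int_0^{s_*}s^2f(s)\,ds$. As $\psi(x-\cdot)\in\mathcal B(U)$, the contribution of $\Pi_*$ to $W(x)$ is a constant plus a mean-square convergent linear combination of the $F_j$. Hence $W$ is a function of $(F_j)$ and of the sources brighter than $s_*$, which are independent of $\Pi_*$.

Tile $\mathbb R^d$ by cubes, called *cells*, whose common side is an integer multiple of $1/a$. Take the side so large that the cell $K_0$ centered at the origin contains all positions in $D$. Let $\Pi_K$ be the part of $\Pi_*$ in the cell $K$. To prove (6), it suffices to show that

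$$
I\big(\Pi_{K_0};(F_j)_j\big)<\infty. \tag{12}
$$

Mark the cells independently with probability $\epsilon$, independently of $\Pi$. Let $\mathcal G$ be generated by the marks and by $\Pi_K$ for all marked $K$.

For a small fixed $\epsilon>0$, the positions of $\Pi_*$ in unmarked cells contain a Poisson process of intensity $\rho_1$, after a suitable coupling. To see this, let $N_1$ and $N_*$ be Poisson with means $\rho_1|K_0|$ and $\rho_*|K_0|$. The ratios $\mathbb P(N_1\ge k)/\mathbb P(N_*\ge k)$, for $k\ge1$, are less than one and tend to zero. They are therefore all at most $1-\epsilon$ for some $\epsilon>0$. The number of unmarked sources in a cell then stochastically dominates $N_1$. Couple the counts independently in each cell and retain a random subset of the uniform positions.

For a finite index set $\mathcal J$, let $F=(F_j)_{j\in\mathcal J}$ and $Y_u=F+uZ$, where $Z$ is an independent standard Gaussian vector. The next lemma says that weak added noise cannot be distinguished from a displacement of the unmarked sources.

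**Lemma 9.** *There is a constant $C$ such that, for all finite $\mathcal J$, all $j\in\mathcal J$ and all $0<u\le1$,*

$$
\mathbb E\big[\mathbb E(Z_j\mid Y_u,\mathcal G)^2\big]\le\frac C{\log^2(e/u)}.
$$

*Proof.* The left side is at most one, so assume that $u$ is small. Put $\ell=\lfloor\log(1/u)\rfloor$ and $\lambda=e^{-2w}$.

Let $\theta$ list the positions and fluxes of the sources of $\Pi_*$ in the unmarked cells that meet the ball of radius $2\ell^4$ about $z_j$, in random order within each cell. Let $\mathcal H$ be generated by $\mathcal G$, the counts in these cells and all other sources of $\Pi_*$. Given $\mathcal H$, the coordinates of $\theta$ are independent, with compactly supported densities of total variation at most $C$. Write $\pi$ for their joint density.

Given $\mathcal H$, the vector $F$ is a smooth function of $\theta$. Its Jacobian $J$ has columns $\varphi(X_i)$ and $S_i\partial_r\varphi(X_i)$, $1\le r\le d$, where $\varphi=(\varphi_k)_{k\in\mathcal J}$. By (11), each partial derivative of $J$ has operator norm at most $C$ on the support of $\pi$.

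With $e_j$ the $j$th unit vector, write $e_j=Jv+q$, where

$$
v=J^{\mathsf T}(\lambda^2+JJ^{\mathsf T})^{-1}e_j,\qquad
q=\lambda^2(\lambda^2+JJ^{\mathsf T})^{-1}e_j.
$$

The singular value decomposition and the formula for the derivative of an inverse give

$$
|v|\le\lambda^{-1},\quad|\partial_{\theta_i}v|\le C\lambda^{-2},\quad|Jv|\le1,\quad
|q|^2\le q_j\le1,\quad|J^{\mathsf T}q|\le\lambda. \tag{13}
$$

We treat the two terms of $Z_j=\langle q,Z\rangle+\langle Jv,Z\rangle$ separately.

*The first term.* Put $h=\sum_kq_k\varphi_k$. By (13), $\|h\|_2\le1$, and $|h|+|\nabla h|\le(1+1/\tau)\lambda\le e^{-w}$ at every position listed in $\theta$.

Apply Lemma 8, after translation, at each point of a grid of mesh $\ell^{-2d-2}$ in the ball of radius $\ell^4+1$ about $z_j$. There are polynomially many grid points, and $|\nabla h|\le C$ everywhere. With probability at least $1-\ell^{-2}$, we therefore have $|h|\le C\ell^{-2d-2}$ on the ball of radius $\ell^4$.

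Splitting the integral at the boundary of that ball and using (11) gives $q_j=\int h\varphi_j\le C\ell^{-2}$ on this event. Since $Z$ is independent of $q$,

$$
\mathbb E\langle q,Z\rangle^2=\mathbb E|q|^2\le C\ell^{-2}. \tag{14}
$$

*The second term.* Put $T=\langle Jv,Z\rangle$, and let $\phi_u$ be the density of $uZ$. For any measurable $m$ with $|m|\le1$,

$$
\mathbb E\{T\,m(Y_u)\mid\mathcal H\}
=u\int m(y)\int\pi(\theta)\,v(\theta)\cdot\nabla_\theta\phi_u\{y-F(\theta)\}\,d\theta\,dy.
$$

Integrate by parts in $\theta$. The absolute value is at most $u$ times the total variation of the measure $\operatorname{div}(\pi v)$. By (13), this is at most $Cu\lambda^{-2}\dim\theta$. Since $\mathbb E\dim\theta\le C\ell^{4d}$, $u\le e^{-\ell}$ and $w=o(\ell)$,

$$
\mathbb E\big|\mathbb E(T\mid Y_u,\mathcal H)\big|\le C\ell^{4d}e^{4w}u\le Ce^{-\ell/2}.
$$

Also $\mathbb E|T|^3\le C$, because $|Jv|\le1$. The Cauchy–Schwarz inequality gives

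$$
\mathbb E\big[\mathbb E(T\mid Y_u,\mathcal H)^2\big]\le Ce^{-\ell/4}.
$$

Combining this with (14) and using $\mathcal G\subset\mathcal H$ proves the lemma. ∎

The last step uses the following standard facts. Write $\mathsf h$ for differential entropy.

- **De Bruijn's identity** [Stam (1959)]. If $F$ has a finite second moment and $Z$ is an independent standard Gaussian vector, then
$$
\frac d{du}\mathsf h(F+uZ)=\frac1u\,\mathbb E\big|\mathbb E(Z\mid F+uZ)\big|^2\qquad(u>0).
$$
- **Continuity.** Mutual information is lower semicontinuous under weak convergence of joint laws, and it is continuous along increasing sequences of $\sigma$-fields.
- **Superadditivity.** For independent $X_1,\dots,X_k$, the chain rule gives $I(X_1,\dots,X_k;Y)\ge\sum_iI(X_i;Y)$.

*Proof of Theorem 2.* Let $0<u\le1$. The Gaussian maximum entropy bound and the independence of $Z$ give

$$
\mathsf h(Y_u)\le\tfrac12|\mathcal J|\log\{2\pi e(v_*+1)\},\qquad
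\mathsf h(Y_1\mid\mathcal G)\ge\tfrac12|\mathcal J|\log(2\pi e).
$$

Apply de Bruijn's identity conditionally on $\mathcal G$. By Lemma 9,

$$
\mathsf h(Y_1\mid\mathcal G)-\mathsf h(Y_u\mid\mathcal G)
\le C|\mathcal J|\int_0^1\frac{dr}{r\log^2(e/r)}=C|\mathcal J|.
$$

Hence $I(\mathcal G;Y_u)\le C|\mathcal J|$, uniformly in $u$. The marks are independent of $(\Pi_*,Y_u)$, and the $\Pi_K$ are mutually independent. Conditioning on the marks and using superadditivity gives

$$
\epsilon\sum_KI(\Pi_K;Y_u)\le I(\mathcal G;Y_u)\le C|\mathcal J|. \tag{15}
$$

Let $Y_u^{(r)}$ correspond to $\mathcal J=\{j:|z_j|_\infty\le r\}$, and apply (15) to $Y_u^{(2r)}$. For large $r$, the right side is at most $Cr^d$. At least $cr^d$ cells have centers of maximum norm at most $r$. For each of them, translation invariance and data processing give

$$
I(\Pi_K;Y_u^{(2r)})\ge I(\Pi_{K_0};Y_u^{(r)}).
$$

Thus $I(\Pi_{K_0};Y_u^{(r)})\le C$, uniformly in $u$ and $r$. Letting $u\to0$ and then $r\to\infty$ proves (12), and hence (6).

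Finite mutual information makes the joint law absolutely continuous with respect to the product of the marginals. This proves (i).

For (ii), let $p$ be the probability of the stated event. Under the product of the marginals of $\Pi\cap D$ and of the statistics, the same event has probability at most $Ck\eta$, because $D$ and $f$ are bounded. Data processing for relative entropy gives

$$
p\log\frac1{Ck\eta}\le I(\Pi\cap D;W)+\log2.
$$

This proves (ii) for small $k\eta$, and enlarging $C_D$ covers the remaining values.

For (iii), fix a flux level $s_0$ and an integer $k$. Averaged over the unit cubes of the region, the probability that more than $k$ entries lie within distance one of a cube is at most $C/k$. Apply (ii) to the first coordinates of the first $k$ such entries, with $D$ equal to the cube times $(0,s_0]$. By stationarity, the constant $C_{s_0}$ is the same for every cube. The Cauchy–Schwarz inequality now bounds the expected number of matched sources per cube by

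$$
\rho\int_{s_0}^\infty f+Ck^{-1/2}+C\Big[\frac{C_{s_0}}{\log\{1/(k\eta)\}}\Big]^{1/2}.
$$

Let $\eta\to0$, and then let $k$ and $s_0$ tend to infinity. ∎

*Proof of Corollary 1.* The condition on $\int_0^1s\,n(s)\,ds$ makes the contribution of the faint sources to the image finite. Choose $\tau$ below all fluxes in $D$, and so small that $\int_\tau^\infty n>\rho_c$. Theorem 2 applies to the image of the sources with flux at least $\tau$. The remaining sources are independent of these, so the full image is a randomized function of that image. Hence (6) and (ii) carry over, and (i) follows from (6). ∎

## References

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* **4** 201–222.

Autenrieth, M., van Dyk, D. A., Kashyap, V., Zezas, A., Siemiginowska, A. and Stenning, D. C. (2026). Combining multiple incomplete astronomical surveys to estimate galaxy flux distributions. arXiv:2610.37855.

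Basu, K. (2026). Beyond the BLUE I: The advantage ceiling – how much can any estimator beat the matched filter in mm/submm survey data? arXiv:2609.10475.

Brewer, B. J., Foreman-Mackey, D. and Hogg, D. W. (2013). Probabilistic catalogs for crowded stellar fields. *Astron. J.* **146** 7.

Candès, E. J. and Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *J. Eur. Math. Soc.* **25** 913–931.

Chen, S. and Moitra, A. (2021). Algorithmic foundations for the diffraction limit. In *Proc. 53rd ACM Symposium on Theory of Computing*. arXiv:2004.07659.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* **354** 151–178.

Condon, J. J. (1974). Confusion and flux-density error distributions. *Astrophys. J.* **188** 279–286.

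Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM J. Math. Anal.* **23** 1309–1331.

Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* **212** 349–363.

Hogg, D. W. (2001). Confusion errors in astrometry and counterpart association. *Astron. J.* **121** 1207–1213.

Jones, D. E., Kashyap, V. L. and van Dyk, D. A. (2015). Disentangling overlapping astronomical sources using spatial and spectral information. *Astrophys. J.* **808** 137.

Kunis, S., Peter, T., Römer, T. and von der Ohe, U. (2016). A multivariate generalization of Prony's method. *Linear Algebra Appl.* **490** 31–47.

Laface, A., Massarenti, A. and Rischter, R. (2022). On secant defectiveness and identifiability of Segre–Veronese varieties. *Rev. Mat. Iberoam.* **38** 1605–1635.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** 37–52.

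Lück, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* **4** 455–481.

Moitra, A. (2015). Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th ACM Symposium on Theory of Computing*. arXiv:1408.1681.

Morgenshtern, V. I. and Candès, E. J. (2016). Super-resolution of positive sources: The discrete setup. *SIAM J. Imaging Sci.* **9** 412–444.

Scheuer, P. A. G. (1957). A statistical method for analysing observations of faint radio stars. *Proc. Cambridge Philos. Soc.* **53** 764–773.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** 101–112.

Vetterli, M., Marziliano, P. and Blu, T. (2002). Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.* **50** 1417–1428.

Wong, R. K. W., Baines, P., Aue, A., Lee, T. C. M. and Kashyap, V. L. (2014). Automatic estimation of flux distributions of astrophysical source populations. *Ann. Appl. Stat.* **8** 1690–1712.

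Wu, Y. and Verdú, S. (2010). Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* **56** 3721–3748.
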